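# Defense Against Smart Invaders of Unknown Speed with Swarms of Fast Sweeping Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This research asks how well a region can be guarded by sweeping when the defenders do not know how fast the invaders are. Francos and Bruckstein showed that $n$ fast defenders, with speed $V_s$ and line sensors of length $2r$, can protect a disk of radius about $m/V_T$ from invaders of known speed $V_T$, where $m=nrV_s/\pi$. We study the radius $R(u)$ that a single pre-planned protocol protects forever from invaders of speed $u$, for all $u$ at once. The following statements hold in the limit where the defenders are much faster than all invaders. Every protocol satisfies $\int R(u)\,du\le m$, and this condition is sufficient up to a factor $e$. If $V_T$ is known only up to a factor $K$, the least possible loss in radius is exactly $K$ for $K\le2$. For $K>2$ it is smaller than $K$ and lies between $2+\ln(K/2)$ and $1.2\ln K+O(1)$. For the expected radius of a randomized protocol, the least loss is exactly $1+\ln K$. If the region only has to be clear at one prescribed, sufficiently late moment, a factor $3$ suffices for every $K$.

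## I. Introduction

The aim of this paper is to find how far the defense and expansion protocols of Francos and Bruckstein [1] can be made independent of the invaders' speed. In their problem, $n$ defenders with line sensors keep smart invaders out of a disk. The invaders know the defenders' plan and move at speed at most $V_T$. For fast defenders, the spiral pincer protocol of [1] protects a disk of radius $(1+o(1))\,nrV_s/(\pi V_T)$. This matches the area bound, so no constant factor can be gained when $V_T$ is known.

However, the protocol is tuned to $V_T$, and a smart invader that slips through does not reveal its speed. If the speed is known only up to a factor $K$, the protocol must be tuned to the largest value. It may then protect a radius $K$ times smaller than the best possible. We show that this loss can be reduced to order $\ln K$ and no further. We also show that it cannot be reduced at all when $K\le2$.

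### A. Overview of Related Research

Barrier patrols go back to Koopman [2]. Washburn [3] and McGee and Hedrick [4] studied straight and circular barriers against intruders who know the patrol. Francos and Bruckstein treated line sensors in [1], [5]. Boergens [6] recently found the optimal corridor width for one guard over a range of speed ratios. Bressan, Chiri and Salehi [7] studied a continuum model in which a spreading set is cleared at a bounded rate. In all these works the opposing speed is given.

Coleman et al. [8] studied search on a line for a target of unknown speed that does not react to the searcher. Bajaj et al. [9] gave a competitive analysis of perimeter defense in which the arrivals, not the speeds, are unknown. We know of no earlier bound on what one sweep protocol can guarantee against several invader speeds together.

### B. Contributions

Apart from the first item, the results concern the limit of fast defenders described in Section II.

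- We bound the integral of the protected radius over all invader speeds, for every protocol whose defenders are at least as fast as the invaders (Theorem 1).
- We show that this bound determines the critical speed of every requirement up to a factor $e$ (Theorem 3).
- We find the critical speed exactly for two invader speeds whose ratio is at most $2$. One shared barrier or two separate barriers is then optimal, and the threshold $2$ is sharp (Theorems 2, 4 and 6).
- We show that the loss from not knowing the speed is at least $2+\ln(K/2)$ for $K\ge 2$, and we construct a nested process whose loss is $1.2\ln K+O(1)$ (Theorems 4 and 7). The randomized loss is found exactly (Theorem 5).
- We expand the protected region from nothing so that, at a sufficiently late deadline, it has a third of the maximal radius for every speed in the range (Theorem 8).

### C. Paper Organization

Section II describes the model, and Section III gives the universal bounds. Sections IV, V and VI analyze concentric, rotating and nested sweep processes. Section VII compares them, and Section VIII lists what remains open. Two longer arguments are placed in the appendices.

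## II. Defense Against a Range of Speeds

A *protocol* prescribes the motion of $n\ge1$ segments of length $2r$ in the plane. Their centers move at speed at most $V_s$, and they may rotate freely. A *$u$-invader* is a path of speed at most $u$ that starts at time $0$ at distance at least $R_0$ from the origin. It is detected when it touches a sensor. A region is *$u$-clear* at a given time if it contains no undetected $u$-invader. All disks are open and centered at the origin unless stated otherwise.

A *requirement* is a bounded nonincreasing function $f:(0,U]\to[0,\infty)$. A protocol *holds* $f$ if, for every $u$, the disk of radius $f(u)$ is $u$-clear at all times. The critical speed $V_c(f)$ is the infimum of the speeds $V_s$ at which some protocol, with some finite $R_0$, holds $f$. Our lower bounds are valid for every $R_0$, and our constructions work with $R_0=\frac43\sup f$.

Define the *capacity* of the team and the *cost* of a requirement by
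$$m=\frac{nrV_s}{\pi},\qquad M(f)=\limsup_{r\to0}\frac{nrV_c(f)}{\pi}.$$
Here $n$ and $f$ are fixed as $r\to0$. This is the limit in which the protected radii are large compared to the sensors and the defenders are much faster than the invaders. The phrase "for small $r$" always means that $m$ is fixed and $V_s=\pi m/(nr)$. All lower bounds on $M$ hold for the limit inferior as well, and none of the bounds depends on $n$.

With a known speed $u$, a team of capacity $1$ protects radius $1/u$ in this limit. Suppose that the speed is only known to lie in $[1,K]$, and put
$$f_K(u)=\min(1,1/u)\quad(0<u\le K),\qquad P(K)=M(f_K).$$
Then $P(K)$ is the factor by which uninformed defenders must be faster in order to match informed ones at every speed in $[1,K]$. Rescaling length and time gives $M(cf)=cM(f)$. Hence $P(K)$ is also the factor they lose in radius at equal speed.

### A. Comparison to Related Research

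For one speed, Theorem 1 is asymptotically the bound $V_s\ge\pi R_0V_T/(nr)$ of [1], [5]. Counting the invaders on straight lanes is an idea from [2], [3]. Our sensor passes follow the advancing wavefront, as do the spiral sweeps of [1], [4], and their macroscopic effect is that of the model in [7].

The randomly shifted geometric scale in Theorem 3 is a standard device from online bidding and multi-level network design [10], [11]. The lottery in Theorem 5 is known from pricing under unknown demand [12]. To our knowledge, the integral bound, the two-speed potential, and the rotating and nested processes are new.

## III. A Universal Bound on the Protected Radii

Throughout this section a protocol with $V_s\ge U$ holds $f$, and
$$m'=m\left(1+8\sqrt{U/V_s}\right).$$

**Theorem 1.** *Every such protocol satisfies*
$$\int_0^U f(u)\,du\le m'.\tag{1}$$

The single-speed bound says that every rectangle under the graph of $f$ has area at most about $m$. Theorem 1 bounds the whole area under the graph by the same amount. The next theorem shows that (1) is not the only obstruction.

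**Theorem 2.** *Let $0<u_1<u_2\le\min(2u_1,U)$, and put $R_i=f(u_i)$. Then*
$$\min\{u_2R_1,\ u_1R_1+u_2R_2\}+\int_{u_2}^Uf(u)\,du\le m'.\tag{2}$$

Both proofs use invaders that stay on one ray. Write $|E|$ for the length of $E\subset[0,\infty)$, and put $\mu(E)=\int_E\rho\,d\rho$ and $h=r/\sqrt{UV_s}$.

**Lemma 1.** *For every $N$ there are compact sets $S_0,\dots,S_{N-1}\subset[0,\infty)$ with $\sum_k\mu(S_k)\le m'Nh$ and the following property. Define*
$$C_u^0=[R_0,\infty),\qquad C_u^{k+1}=(C_u^k\setminus S_k)+[-uh,0].$$
*If $f(u)>0$, then $C_u^k\subset[f(u),\infty)$ for all $k\le N$.*

*Proof.* Put $q=\sqrt{U/V_s}\le1$. Let $\Sigma_k$ be the closed $(r+Uh)$-neighborhood of the paths of the sensor centers during $[kh,(k+1)h]$. An invader of speed at most $U$ that is outside $\Sigma_k$ at time $kh$ is not detected during this interval.

The $d$-neighborhood of a curve of length $l$ has area at most $2dl+\pi d^2$. Here $d=r(1+q)$ and $l\le r/q$, so
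$$\operatorname{area}(\Sigma_k)\le2\pi mh(1+q)\left(1+\tfrac\pi2q(1+q)\right)\le2\pi m'h.$$
Averaging over the polar angle gives a ray on which the traces $S_k$ of the sets $\Sigma_k$ satisfy $\sum_k\mu(S_k)\le m'Nh$. Every point of $C_u^k$ is reached at time $kh$ by an undetected $u$-invader that moves inward along this ray or waits. Such an invader cannot enter the disk of radius $f(u)$. ∎

Put $b_u^k=\inf C_u^k$, also for $u=0$. The sets $C_u^k$ increase with $u$, so $b_u^k$ decreases with $u$. The interval $[R_0,b_0^k)$ is covered by the sets $S_j$. Hence
$$(b_u^k)^2\le R_0^2+2m'Nh.\tag{3}$$

*Proof of Theorem 1.* Take $0\le u<v\le U$ with $f(v)>0$. Let $D^k=C_v^k\cap[0,b_u^k)$ be the set of positions of $v$-invaders that are ahead of all $u$-invaders.

Deleting $S_k$ cannot lower the infimum $b_u$, so it reduces $|D|$ by at most $|S_k\cap D^k|$. The subsequent motion adds an interval of length $vh$ below the infimum of $C_v$, and it lowers $b_u$ by $uh$. Therefore
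$$|D^{k+1}|\ge|D^k|-|S_k\cap D^k|+(v-u)h.$$
By (3), $|D^N|=O(\sqrt N)$. Moreover, $D^k\subset[b_v^k,b_u^k)$ and $b_v^k\ge f(v)$. Summing over $k$ gives
$$\sum_{k<N}\mu\big(S_k\cap[b_v^k,b_u^k)\big)\ge(v-u)f(v)Nh-O(\sqrt N).\tag{4}$$

For consecutive points $u<v$ of a partition of $[0,U]$, the intervals $[b_v^k,b_u^k)$ are disjoint. Add the inequalities (4), divide by $Nh$, and let $N\to\infty$. This bounds every lower Riemann sum of $f$ by $m'$. ∎

**Lemma 2.** *Under the assumptions of Theorem 2, if $R_2>0$ then*
$$\sum_{k<N}\mu\big(S_k\cap C_{u_2}^k\big)\ge\min\{u_2R_1,\ u_1R_1+u_2R_2\}\,Nh-O(1).$$

The proof is given in Appendix A.

*Proof of Theorem 2.* If $R_2=0$, then (2) follows from (1). Otherwise, add Lemma 2 to the inequalities (4) for a partition of $[u_2,U]$. The former counts only points of $[b_{u_2}^k,\infty)$, and the latter count only points below $b_{u_2}^k$. Divide by $Nh$, let $N\to\infty$, and refine the partition. ∎

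Since $m'/m\to1$ as $V_s\to\infty$, the left sides of (1) and (2) are lower bounds on $M(f)$.

## IV. Concentric Defense Sweep Process

In all our constructions, the sensors are placed end to end and form one *bar* of length $\ell=2nr$. Thus $\ell V_s=2\pi m$. The next two lemmas describe what the bar can do, starting from any position in a fixed bounded set. They are proved in Appendix B.

For a positive function $G$ of the polar angle, we say that $G$ is $u$-clear if the region $\{\rho<G(\theta)\}$ is. For $Q\ge3$, put $\theta_i=2\pi i/Q$. Let $\Lambda_i$ be the piecewise linear function that equals $1$ at $\theta_i$ and $0$ at the other nodes. Then $\sum_i\Lambda_i=1$.

**Lemma 3.** *Fix $m,u,\sigma,\rho_0,\tau,\varepsilon>0$, and put $\kappa=\sqrt{1+\sigma^2/\rho_0^2}$. Let $G$ and $H=G+\varepsilon\Lambda_i$ be $\sigma$-Lipschitz, with $\min G>\rho_0+\kappa u\tau$. Suppose that the area $A$ between $G$ and $H$ satisfies $\kappa A<2\pi m\tau$, and that $G$ is $u$-clear at time $0$. Then, for small $r$, the bar can make $H-\kappa u\tau$ $u$-clear at time $\tau$. Meanwhile, $G-\kappa ut$ is $u$-clear at every time $t\le\tau$.*

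**Lemma 4.** *Let $\varrho$ be a positive $C^1$ function on $[0,\tau]$ with*
$$\varrho\,(\dot\varrho+u)<m,\tag{5}$$
*and let $\eta>0$. Suppose that the disk of radius $\varrho(0)$ is $u$-clear at time $0$. Then, for small $r$, the bar can make the disk of radius $\varrho(\tau)$ $u$-clear at time $\tau$, while keeping the disk of radius $\varrho(t)-\eta$ $u$-clear at every time $t\le\tau$.*

An unattended $u$-clear disk loses radius at rate at most $u$. Each defense process below repeats a finite list of applications of these lemmas, so a single threshold on $r$ suffices for all time.

### A. The Defense Task and Critical Speed Analysis

A *ring* $(u_j,R_j)$ is the task of keeping the disk of radius $R_j$ $u_j$-clear. Finitely many rings can be held together, for small $r$, whenever
$$m>\sum_ju_jR_j.\tag{6}$$
To see this, choose shares $s_j>u_jR_j/m$ with sum $1$. In each period of length $\Delta$, serve ring $j$ for time $s_j\Delta$, and raise its radius linearly from $R_j+\eta$ to $R_j+\eta+u_j(1-s_j)\Delta$. During this time $\dot\varrho+u_j=u_j/s_j$, so (5) holds for small $\eta$ and $\Delta$. The gain covers the loss during the rest of the period.

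**Theorem 3.** *Every requirement satisfies*
$$\int_0^Uf(u)\,du\le M(f)\le e\int_0^Uf(u)\,du.$$

*Proof.* The first inequality follows from Theorem 1. For the second, extend $f$ by zero. For $\xi\in[0,1)$, use the rings with $u_j=e^{j+\xi}$ and $R_j=f(u_{j-1})$, $j\in\mathbb Z$. Ring $j$ meets the requirement for all speeds in $(u_{j-1},u_j]$. Moreover,
$$\int_0^1\sum_ju_jf(u_{j-1})\,d\xi=e\int_0^Uf(u)\,du,$$
so for some $\xi$ the sum is at most the right side. Rings of radius zero are omitted. All rings with $j\le-J$ can be replaced by the single ring $(u_{-J},\sup f)$, whose contribution tends to zero as $J\to\infty$. Now apply (6). ∎

**Theorem 4.** *Let $u_1<u_2\le2u_1$ and $R_1\ge R_2>0$. Let $f$ equal $R_1$ on $(0,u_1]$ and $R_2$ on $(u_1,u_2]$. Then*
$$M(f)=\min\{u_2R_1,\ u_1R_1+u_2R_2\}.\tag{7}$$
*Furthermore, $P(K)=K$ for $1\le K\le2$, and $P(K)\ge2+\ln(K/2)$ for $K\ge2$.*

*Proof.* The two terms in (7) are achieved by the single ring $(u_2,R_1)$ and by the pair of rings $(u_1,R_1)$, $(u_2,R_2)$. Theorem 2 gives the matching lower bound.

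The ring $(K,1)$ shows that $P(K)\le K$, and Theorem 1 gives $P(1)\ge1$. For $K>1$, apply Theorem 2 to $f_K$ with $u_1=1$ and $u_2=\min(K,2)$. The minimum in (2) equals $u_2$, and the integral equals $\ln(K/u_2)$. ∎

### B. Randomized Defense

Now let the protocol be drawn at random and then revealed to the invaders. Let $R(u)$ be the largest radius that the drawn protocol holds against speed $u$. The cases $p=1$ and $p=2$ below concern the expected radius and the expected area.

**Theorem 5.** *Fix $m$, $K\ge1$ and $p\ge1$. Consider the supremum of the numbers $c$ for which some random protocol satisfies $\mathbb E[R(u)^p]\ge c\,(m/u)^p$ for all $u\in[1,K]$. As $r\to0$, this supremum tends to $1/(1+p\ln K)$.*

*Proof.* Monotonicity gives $uR(u)\le\int_0^uR$. Hence, by Theorem 1,
$$\int_0^Kp\,u^{p-1}R(u)^p\,du\le\Big(\int_0^KR\Big)^p\le (m')^p.$$
Since $R(u)\ge R(1)$ for $u\le1$, the expectation of the left side is at least $c\,m^p(1+p\ln K)$.

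Conversely, put $c=1/(1+p\ln K)$. Draw $s$ with density $cp/s$ on $[1,K)$ and an atom of mass $c$ at $K$. The ring $(s,m/s)$ gives
$$\mathbb E[R(u)^p]\ge m^p\Big(\int_u^Kcp\,s^{-p-1}ds+cK^{-p}\Big)=c\,(m/u)^p.$$
Rounding $s$ up to a fine finite grid and shrinking the ring slightly makes (6) applicable, at an arbitrarily small loss. ∎

## V. Rotating Defense Sweep Process

We next show that the threshold $2$ in Theorem 4 is sharp. Suppose that each part of the boundary is left alone for a time $T$ and then pushed back. To keep invaders of speed $1$ out of the unit disk, the push must end at radius $1+T$. Invaders of speed $K$ advance by $KT$, so the sweeping takes place at a mean radius of $1+T-KT/2$. This is less than $1$ exactly when $K>2$. Letting the push travel around the circle keeps the defenders busy at all times.

**Theorem 6.** *If $u_2>2u_1$ and $R_1>R_2>0$, then the two-step requirement of Theorem 4 has $M(f)<u_2R_1$. In particular, (7) fails when $R_2$ is close to $R_1$. Furthermore, $P(K)<K$ for every $K>2$.*

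*Proof.* Rescale so that $u_1=R_1=1$ and $u_2=K>2$. Fix an integer $Q>8K/(K-2)$, and let $T>0$ be small. Put
$$\rho_0=\tfrac12,\quad\sigma=QKT,\quad\kappa=\sqrt{1+4\sigma^2},\quad\varepsilon=\kappa KT,\quad B=1+T+3\varepsilon/Q.$$
Let $G_i$ be the piecewise linear function with nodal values
$$G_i(\theta_j)=B-\frac\varepsilon Q\big((i-1-j)\bmod Q\big).$$
Then $G_{i+1}=G_i+\varepsilon\Lambda_i-\varepsilon/Q$, with indices modulo $Q$. For small $T$, all these functions are $\sigma$-Lipschitz and exceed $3/4$.

Start with $R_0=B$. In step $i$, which lasts $T/Q$, use Lemma 3 with $u=K$ to pass from $G_i$ to $G_{i+1}$. We have $\int\Lambda_i=2\pi/Q$, $\int\Lambda_i^2=\frac23\int\Lambda_i$ and $\int\Lambda_i\Lambda_{i\pm1}=\frac16\int\Lambda_i$. Therefore the area to be swept is
$$\int\varepsilon\Lambda_i\big(G_i+\tfrac12\varepsilon\Lambda_i\big)\,d\theta=\frac{2\pi\varepsilon}Q\Big(B-\frac\varepsilon2+\frac\varepsilon Q\Big).$$
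The process is thus feasible whenever $m$ exceeds
$$\kappa^2K\Big(B-\frac\varepsilon2+\frac\varepsilon Q\Big)=K\Big(1+T\Big(1-\frac K2+\frac{4K}Q\Big)+O(T^2)\Big).$$
By the choice of $Q$, this is less than $K$ for small $T$.

Consider an undetected $u$-invader, $u\le K$, whose angle at a time $t\ge T$ lies in $[\theta_j,\theta_{j+1}]$. Step $j+2$ last ended at a time $t'\ge t-T$. The invader stays outside radius $1/2$, so its angle has since changed by at most $2KT$, which is less than $2\pi/Q$ for small $T$. At time $t'$ its angle was therefore in $[\theta_{j-1},\theta_{j+2}]$, where $G_{j+3}\ge1+T$. Hence its radius at time $t$ is at least
$$1-(u-1)T.$$
For $t<T$, the same bound follows from $R_0\ge1+T$. For small $T$, this bound is at least $R_2$ at $u=K$ and at least $1/u$ on $[1,K]$. ∎

## VI. Nested Defense Sweep Process

The rings of Section IV are maintained separately. The nested process instead sweeps whole disks outward from time to time, so that one sweep serves many speeds.

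### A. The Defense Task and Critical Speed Analysis

**Theorem 7.** *There is an absolute constant $C$ such that $P(K)\le\frac65\ln K+C$ for all $K\ge1$.*

*Proof.* We first design an ideal schedule for the speeds in $[1,L]$, where $L$ is a large fixed integer. We then let one bar execute rescaled copies of it.

*1) Schedule Construction.* A *pulse* of radius $\rho$ makes the disk of that radius $L$-clear at a given moment. We assign it the work $\rho^2/2$. For $x\ge1/L$, the pulse keeps invaders of speed $1/x$ out of the disk of radius $x$ for a further time $x(\rho-x)$. During that time we say that it *covers* $x$.

A *cell* of size $X$ is a half-open time interval of length $X^2/3$ that begins with a pulse of radius $4X/3$. Its work is $8/3$ times its length.

We describe how to subdivide the cell $[0,3)$ of size $3$. Other cells are subdivided by scaling lengths by $X/3$ and times by $(X/3)^2$. Let $y(s)=2-\sqrt{4-s}$, so that $y(s)(4-y(s))=s$. For every time $s$ in the cell and every $x\in[y(s),3]$, we have $s\le x(4-x)$. Define
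$$s_0=3,\qquad y_i=y(s_i),\qquad s_{i+1}=s_i-y_i^2/3.$$
Since $s_i\ge3y_i$ and $y_i\le1$, the $s_i$ are positive, and they decrease to $0$. The $i$th *child* is the cell $[s_{i+1},s_i)$, of size $y_i$. Throughout this child, the parent's pulse covers all $x\in[y_i,3]$ with $x\ge1/L$.

Start from the cell $[0,1/3)$ of size $1$, subdivide repeatedly, and retain the cells of size at least $1/L$. There are finitely many, since sizes fall by a factor of at least $3$ in each generation. Repeat this schedule with period $1/3$. At any time, each $x\in[1/L,1]$ is covered by the pulse of the smallest current cell of size at least $x$. Thus the pulses hold $f_L$.

*2) Work Calculation.* Choose a time uniformly in $[0,1/3)$, and let $X_0>X_1>\cdots$ be the sizes of the cells that contain it. The work per unit time is $8/3$ times the expected number of indices $k$ with $X_k\ge1/L$. By self-similarity, the variables $\ln(X_k/X_{k+1})$ are independent and identically distributed, with mean
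$$\gamma=\frac13\sum_i(s_i-s_{i+1})\ln\frac3{y_i}.$$
Replacing $y_i$ by $y(s)$ gives the larger, finite value
$$\frac13\int_0^3\ln\frac3{y(s)}\,ds=\ln3+\frac13\int_0^1(4-y)\,dy=\ln3+\frac76.$$

We bound the difference. Since $ds/dy=4-2y\ge2$, we have $y_i-y_{i+1}\le y_i^2/6$, and so $y_{i+1}\ge\frac56y_i$. The function $-\ln y(s)$ is convex, because its derivative is $-1/(y(4-2y))$. The trapezoid bound therefore gives
$$\int_{s_{i+1}}^{s_i}\ln\frac{y_i}{y(s)}\,ds\le\frac{y_i^2}6\ln\frac{y_i}{y_{i+1}}\le\frac6{25}\int_{y_{i+1}}^{y_i}y\,dy.$$
Summing and dividing by $3$, we obtain
$$\gamma\ge\ln3+\frac76-\frac1{25}>2.225>\frac{20}9.$$
By the elementary renewal theorem, the expected number of indices is $(1+o(1))\ln L/\gamma$ as $L\to\infty$. Since $\frac83\cdot\frac9{20}=\frac65$, we can fix $L\ge2$ for which the work per unit time is strictly less than $\frac65\ln L$.

*3) Sweep Times Calculation.* The pulse at time $0$ is supplied by $R_0=4/3$. Every later pulse, of radius $\rho$ at time $t_0$, is replaced by a *job* with window $[t_0-\delta,t_0]$. Here $\delta$ is smaller than $1/L^2$ and than every positive pulse time. By induction on the pulse times, the disk of radius $1/L$ is $L$-clear when the window opens.

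Fix $m_0<m$. The job has a radius $\varrho$ that starts at $1/L$ and obeys
$$\varrho(\dot\varrho+L)=m_0\ \text{ while it is served},\qquad\dot\varrho=-L\ \text{ otherwise}.$$
This radius stays positive in the window. If there are finitely many service intervals, Lemma 4 makes the disk of radius $\varrho$ $L$-clear at the end of each of them, and also at time $t_0$.

Put $\rho_+=\rho+L\delta$, and serve the job for a total time $W/m_0$, where
$$W=\rho_+^2/2+L\rho_+\delta.$$
Then $\varrho$ reaches $\rho_+$ within the window. Otherwise, integrating $\frac d{dt}(\varrho^2/2)$ would give $\varrho(t_0)^2/2\ge W-L\rho_+\delta=\rho_+^2/2$, a contradiction. Consequently $\varrho(t_0)\ge\rho$, however the service is interrupted. Since $W\to\rho^2/2$ as $\delta\to0$, we can fix $\delta$ so that the jobs require work $w\le\frac65\ln L$ per unit time. The constants $L$, $\delta$ and $w$ do not depend on $K$.

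Let $K>1$ and $J=\lceil\ln K/\ln L\rceil$. For $0\le j<J$, take a copy of this system of jobs with lengths scaled by $L^{-j}$ and times by $L^{-2j}$. Copy $j$ meets the requirement $1/u$ for $u\in[L^j,L^{j+1}]$. It has period $T_j=L^{-2j}/3$, windows of length $3\delta T_j$, and work $wT_j$ per period. All copies repeat after time $1/3$, and no window crosses the end of such a period.

We use Horn's theorem [13]. Suppose that, for every time interval of length $\Theta$, the jobs whose windows lie inside it require total work at most $m_0\Theta$. Then a finite set of jobs can be completed within their windows on one machine of rate $m_0$, with finitely many interruptions.

In our case, copy $j$ contributes to such an interval only if $3\delta T_j\le\Theta$, and it then contributes at most $w(\Theta+T_j)$. The $T_j$ decrease geometrically, so the total is at most $w\Theta(J+2/(3\delta))$. Hence
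$$P(K)\le w\Big(J+\frac2{3\delta}\Big)\le\frac65\ln K+w\Big(1+\frac2{3\delta}\Big).\qquad∎$$

### B. The Maximal Expansion Task

The logarithmic loss comes from holding all the radii forever. It disappears if they only have to be reached at a given moment.

**Theorem 8.** *Fix $m$, $K\ge1$ and a deadline $T\ge3m/8$, and let $R_0=0$. For small $r$, there is a protocol for which, at time $T$, the disk of radius $m/(3u)$ is $u$-clear for every $u\in[1,K]$. Even if $u$ is known, no protocol with $R_0=0$ ever makes a disk of radius greater than $(1+o(1))m/u$ $u$-clear, as $r\to0$.*

*Proof.* Rescale so that $m=1$.

*1) Creating a Clear Disk.* Fix a speed $u$ and a square of small side $d$ centered at the origin. Move the bar, held vertically, back and forth across the square. Raise it by $\ell/2$ between passes, so that its midpoint goes from the level of the bottom side to at least the level of the top side. One pass and one shift take time at most $(d+\ell)\ell/(2\pi)$. For small $d$ and $r$, a $u$-invader moves at most $\ell/8$ in this time.

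Consider an invader that stays in the square. Its height above the bar's midpoint, measured at the starts of the passes, goes from nonnegative to nonpositive in steps of at most $5\ell/8$. At the start of some pass it is therefore at most $5\ell/16$ in absolute value, and the invader is detected during that pass. The whole scan takes time $O(d^2)$. For small $d$, it therefore leaves the disk of radius $d/4$ $u$-clear.

*2) Expansion Times Calculation.* Put $u_j=2^j$ for $j=1,\dots,J$, where $2^J\ge K$. Stage $j$ occupies the time interval
$$\big[\,T-\tfrac32u_j^{-2},\ T-\tfrac38u_j^{-2}\,\big].$$
These intervals are consecutive, and the first begins at $T-3/8\ge0$. In stage $j$, create a small $u_j$-clear disk and expand it by Lemma 4 to radius $6/(7u_j)$. With equality in (5), this takes time at most
$$\int_0^{6/(7u_j)}\frac{\varrho\,d\varrho}{1-u_j\varrho}=\frac{\ln7-6/7}{u_j^2}<\frac{1.09}{u_j^2}.$$
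The stage lasts $1.125/u_j^2$, which leaves room for the initial scan and for strict inequality in (5).

Let $u=vu_j$ with $v\in[\frac12,1]$. At time $T$, the $u$-clear radius is at least
$$\frac6{7u_j}-\frac{3u}{8u_j^2}=\frac1u\,v\Big(\frac67-\frac{3v}8\Big).$$
The concave function $v(6/7-3v/8)$ equals $75/224$ at $v=\frac12$ and $27/56$ at $v=1$. Both values exceed $1/3$.

*3) Maximal Radius.* Use the sets $\Sigma_k$ from the proof of Lemma 1, with $U=u$. Let $\Omega_0=\emptyset$. Let $\Omega_{k+1}$ consist of the points whose closed $uh$-neighborhood lies in $\Omega_k\cup\Sigma_k$. By induction, every point outside $\Omega_k\cup\Sigma_k$ can hold an undetected invader throughout $[kh,(k+1)h]$.

Write $\pi a_k^2$ for the area of $\Omega_k$. The Brunn–Minkowski inequality gives
$$a_{k+1}\le\max\Big\{0,\ \sqrt{a_k^2+2m'h}-uh\Big\}.$$
Hence $a_k\le m'/u$ for all $k$, and every $u$-clear disk has radius at most $m'/u+uh$. ∎

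## VII. Comparative Analysis of the Defense Processes

The table evaluates the proved formulas for the loss in radius, in the limit of fast defenders. The concentric process uses $k$ rings with geometrically spaced speeds.

| $K$ | Spiral pincer of [1], tuned to speed $K$ | Concentric, $\min_k kK^{1/k}$ | Lower bound, $2+\ln(K/2)$ | Randomized optimum, $1+\ln K$ |
|---|---|---|---|---|
| $2$ | $2$ | $2$ | $2$ | $1.69$ |
| $10$ | $10$ | $6.32$ | $3.61$ | $3.30$ |
| $100$ | $100$ | $12.56$ | $5.91$ | $5.61$ |
| $10^4$ | $10^4$ | $25.04$ | $10.52$ | $10.21$ |

For $K\le2$, tuning the protocol of [1] to the worst case is asymptotically optimal among all deterministic protocols. For $K>2$ it is not.

A ring $(u_j,R_j)$ meets the requirement $1/u$ on a range of speeds whose logarithmic length is $\ln(u_jR_j)\le u_jR_j/e$. The sum in (6) is therefore at least $e\ln K$ for every family of rings that covers $f_K$. The nested process lowers the coefficient from $e$ to $1.2$, and no protocol can lower it below $1$. We have not estimated the additive constant in Theorem 7, so that process is omitted from the table.

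In terms of area, the deterministic loss $P(K)^2$ has order $\ln^2K$. The randomized loss in expected area is only $1+2\ln K$.

## VIII. Conclusions and Future Research Directions

For fast sweeping defenders, the area under the curve of protected radius against invader speed determines the critical speed up to a factor $e$. Knowing the speed only up to a large factor $K$ costs a factor of order $\ln K$ in permanent defense. It costs at most a factor $3$ in expansion by a sufficiently late deadline.

We have not determined the leading constant of the deterministic loss, only that it lies between $1$ and $1.2$. The exact cost of two speeds with ratio above $2$ is also open, as is the best constant in Theorem 8. Finally, our constructions need $r$ to be small in a way that depends on the requirement. Versions for moderate speed ratios would be useful in practice.

## Appendix A

This appendix proves Lemma 2. Rescale length and time so that $u_1=R_1=1$ and $u_2=\lambda\in(1,2]$. Put $\alpha=\min(R_2,1-1/\lambda)$. The claimed rate is then $1+\lambda\alpha$.

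For $a\ge\alpha$ and $b\ge1$, define
$$\phi(a,b)=\Big(\alpha+\frac1\lambda\Big)a+\psi(z),\qquad z=1-a+\lambda(b-1),$$
where $\psi(0)=0$ and $\psi'(z)=\min\{\max(z,0),1/\lambda\}$. Then $\phi\ge0$, and $\phi$ has four properties.

- **(i)** $\partial_a\phi\le a$. If $z\ge1/\lambda$, the derivative equals $\alpha$. Otherwise $\psi'(z)\ge z\ge1-a$, and we use $\alpha+1/\lambda\le1$.
- **(ii)** $\partial_b\phi=\lambda\psi'(z)\le1\le b$.
- **(iii)** On the diagonal $a=b$, we have $\partial_a\phi+\partial_b\phi\le1+(\lambda-1)^2(b-1)\le b$. This is the only place where $\lambda\le2$ is used.
- **(iv)** $\phi(a+\lambda h,b+h)=\phi(a,b)+(1+\lambda\alpha)h$, because $z$ does not change.

Let $C\subset F$ be the current sets of slow and fast invaders from Lemma 1, and let $b=\inf C$. At all stages, $C\subset[1,\infty)$ and $F\subset[\alpha,\infty)$. The defenders may clear gaps behind the foremost invaders and use them later, so the potential must credit such gaps. Define
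$$\Phi=\mu\big([b,\infty)\setminus C\big)+\max_{\alpha\le a\le b}\big\{\phi(a,b)-\mu(F\cap[0,a])\big\}.$$
Taking $a=\alpha$ shows that $\Phi\ge0$. The initial value of $\Phi$ does not depend on $N$. The lemma therefore follows by summing the next two claims over the $N$ steps.

*Claim 1. Deleting a set $S$ increases $\Phi$ by at most $\mu(S\cap F)$.*

Let $b^+=\inf(C\setminus S)$. Take any $a\in[\alpha,b^+]$, and put $a'=\min(a,b)$. Then
$$\phi(a,b^+)\le\phi(a',b)+\mu([b,b^+]).$$
For $a\le b$, this follows from (ii). For $a>b$, move from $(b,b)$ to $(a,a)$ using (iii), and then to $(a,b^+)$ using (ii). We also have
$$\mu([b,b^+])+\mu\big([b^+,\infty)\setminus(C\setminus S)\big)=\mu\big([b,\infty)\setminus C\big)+\mu(S\cap C)$$
and
$$-\mu\big((F\setminus S)\cap[0,a]\big)\le-\mu(F\cap[0,a'])+\mu(S\cap F\cap[0,a']).$$
The sets $S\cap C$ and $S\cap F\cap[0,a']$ are subsets of $S\cap F$ with at most one common point. Combining the three relations proves the claim.

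*Claim 2. One motion step decreases $\Phi$ by at least $(1+\lambda\alpha)h$.*

The new sets are $C'=C+[-h,0]$ and $F'=F+[-\lambda h,0]$, and $b'=b-h$. Since $C'\supset C\cup(b',b)$, the first term of $\Phi$ does not increase. Let $a$ be the least maximizer in the second term for the new sets. We show that
$$F\cap[a,a+\lambda h)=\emptyset.\tag{8}$$

If $a=\alpha$, this follows from $F'\subset[\alpha,\infty)$. Suppose that $a>\alpha$. By (i), the maximized expression is nonincreasing on every interval contained in $F'$. Minimality of $a$ therefore gives points $y\notin F'$ that approach $a$ from below. For each of them, $F\cap[y,y+\lambda h]=\emptyset$, and (8) follows.

Since $C\subset F$ and $b>a$, (8) gives $a+\lambda h\le b$. Thus $a+\lambda h$ is admissible in the maximum for the old sets. By (iv), (8) and $F\subset F'$,
$$\phi(a+\lambda h,b)-\mu(F\cap[0,a+\lambda h])\ge\phi(a,b')-\mu(F'\cap[0,a])+(1+\lambda\alpha)h.$$
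This proves the claim, and with it Lemma 2. ∎

## Appendix B

This appendix constructs the sensor trajectories used in Section IV.

*Proof of Lemma 3.* Along the path of a $u$-invader in $\{\rho\ge\rho_0\}$, the Cauchy–Schwarz inequality gives $|\dot\rho|+\sigma|\dot\theta|\le\kappa u$. Put $y=\rho+\kappa ut$. Then, for every $\sigma$-Lipschitz function $g$,
$$y-g(\theta)\ \text{ is nondecreasing along the path.}\tag{9}$$
Taking $g=G$ shows that undetected invaders stay outside $G-\kappa ut$. In particular, they do not reach radius $\rho_0$ before time $\tau$, so (9) applies throughout.

The functions $H_k=\min(H,G+k\ell)$ are $\sigma$-Lipschitz. For $0\le k<\varepsilon/\ell$, let $I_k$ be the closure of the arc on which $\varepsilon\Lambda_i>k\ell$. In pass $k$, the bar is held radially and traverses $I_k$, occupying
$$G(\theta)+k\ell\le y\le G(\theta)+(k+1)\ell.$$
Successive passes have opposite directions.

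Suppose that all undetected invaders satisfy $y\ge H_k(\theta)$ when pass $k$ begins. Consider one of them with $y<H_{k+1}(\theta)$ when the pass ends. By (9), it satisfied $H_k(\theta)\le y<H_{k+1}(\theta)$ during the whole pass. Its angle thus stayed in $I_k$, and it stayed in the band displayed above. At some moment the bar had the same angle, so the invader was detected. By induction and (9), all undetected invaders satisfy $y\ge H(\theta)$ after the last pass.

During pass $k$, every sensor center has speed at most
$$\kappa u+\kappa\big(G(\theta)+(k+1)\ell\big)|\dot\theta|.$$
Choose $|\dot\theta|$ so that this equals $V_s$. The passes then take total time
$$\frac\kappa{\ell(V_s-\kappa u)}\sum_k\ell\int_{I_k}\big(G+(k+1)\ell\big)\,d\theta\ \longrightarrow\ \frac{\kappa A}{2\pi m}<\tau$$
as $r\to0$. The initial approach and the moves between passes have bounded total length, so their duration tends to zero. ∎

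*Proof of Lemma 4.* Put $\rho_0=\frac12\min\varrho$. Choose $\sigma$ so small that $\kappa\varrho(\dot\varrho+\kappa u)<m$ on $[0,\tau]$. Divide $[0,\tau]$ into steps of small length $\Delta$. For the step that starts at time $t$, put
$$\varepsilon=\varrho(t+\Delta)-\varrho(t)+\kappa u\Delta.$$
If $\varepsilon\le0$, no sweeping is needed. Otherwise, apply Lemma 3 with $Q=3$ for $i=0,1,2$ in turn, allowing time $\Delta/3$ for each.

All the functions involved have slope $O(\Delta)$, so they are $\sigma$-Lipschitz for small $\Delta$. Each of the three areas equals $\frac{2\pi}3\varepsilon(\varrho(t)+O(\Delta))$, so the area condition holds for small $\Delta$, uniformly in $t$. Since $\sum_i\Lambda_i=1$, the step ends with the disk of radius $\varrho(t+\Delta)$ $u$-clear. During the step, the clear radius falls below $\varrho$ by at most $O(\Delta)$, which is less than $\eta$ for small $\Delta$. ∎
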